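# HOW MANY TERMS DOES ALMOST EVERY PARAMETRIZED FAMILY NEED?

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Neural network regressions and finitely parametrized integrated conditional moment (ICM) tests are both built from a map $f$ of a cube into a separable, infinite dimensional Banach space $\mathfrak X$. The width of $f$ is the least $n$ for which the linear combinations of $n$ values of $f$ are dense in $\mathfrak X$.

Among maps of smoothness $s\in[0,\infty]$, finite width is prevalent if and only if $s$ is a positive integer and $\mathfrak X$ is superreflexive. In that case $s+2$ terms suffice for a prevalent map, whatever the dimension of the cube, and $s+2$ is the least number with this property. For a prevalent $C^1$ activation function, three hidden units approximate every continuous function on $[0,1]$.

Among continuous maps, having dense span, which is consistency of the ICM test, is prevalent if and only if $\mathfrak X$ has nontrivial type. This settles a conjecture of Stinchcombe, which is true in $L^p$, $1<p<\infty$, and false in some reflexive spaces. An exact criterion is given for every finite $s$. Among $C^\infty$ maps, consistency is never prevalent.

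## 1. Introduction

Some parametrized families of functions approximate every target with a fixed number of terms. Others need more terms as the required accuracy grows. Still others do not have dense span, and the specification tests built from them are blind to some alternatives. Which behavior is typical?

The question comes from setting two parts of Stinchcombe (2002) side by side. His §4 treats the $n$-term sums from a compactly parametrized family as very small sets, and deduces that only a shy set of targets is approximable at any given rate. His §6.c lets the family itself vary. It shows that a Baire large set of continuous families have dense span, and conjectures that a prevalent set do. This paper lets the family vary and counts the terms.

The answer depends on the smoothness $s$ of the parametrization and on the geometry of the separable, infinite dimensional Banach space $\mathfrak X$ in which the family lies. For parameters in $[0,1]^d$, the results are as follows.

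1. Finite width is prevalent exactly when $s$ is a positive integer and $\mathfrak X$ is superreflexive, and then $s+2$ terms suffice. For instance, the combinations of three points of almost every $C^1$ curve in $L^2$ are dense.
2. Almost every $C^m$ activation function, $1\le m<\infty$, gives a universal approximator on $[0,1]$ with $m+2$ hidden units whose inner weights lie in a fixed compact set.
3. Fix a non-zero target in $L^2$. Almost every continuous family approximates it at the rate $\mathcal O(r_n)$ if and only if $\sqrt n\,r_n\to\infty$.
4. For finite $s$, dense span is prevalent exactly when a certain space of measures is not crudely finitely representable in $\mathfrak X$. For continuous families, this means that $\mathfrak X$ has nontrivial type. In $L^1$, dense span is prevalent among $C^1$ surfaces, but not among $C^1$ curves. For $s=\infty$ it is never prevalent.

Baire category does not detect the geometry. For every finite $s$ and every $\mathfrak X$, a Baire large set of families have width $\lfloor s\rfloor+2$.

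Section 2 gives the background and two basic lemmas. Sections 3, 4 and 5 treat widths, rates and consistency. The proofs follow the references.

## 2. Large Sets, Families, and Geometry

The space $\mathfrak X$ is always a real, separable, infinite dimensional Banach space. Unless stated otherwise, $\Theta=[0,1]^d$ with $d\ge1$.

2.a. **Prevalent and thick sets.** A Borel subset $S$ of a separable Fréchet space is **prevalent** if there is a compactly supported random vector $g$ such that, for each $f$, almost surely $f+g\in S$. Its complement is then **shy** (Christensen 1972; Hunt, Sauer and Yorke 1992). Prevalent sets are dense, and countable intersections of them are prevalent.

A set is **thick** if it contains a translate of every compact set. A thick set is not shy, since it contains a translate of the support of $g$. See Elekes and Nagy (2020) for a survey. Matoušková and Stegall (1996) used thick convex sets to characterize reflexivity, and theirs is the closest precedent for the characterizations below.

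2.b. **Families and their widths.** For $0\le s<\infty$, write $m=\lfloor s\rfloor$. For $f:\Theta\to\mathfrak X$ and an integer $j$, let $|f|_j=\max_{|\alpha|=j}\sup_\theta\|\partial^\alpha f(\theta)\|$. For non-integer $s$, let $|f|_s$ be the largest $(s-m)$-Hölder constant of a derivative of order $m$. Put
$$\|f\|_s=\max\{|f|_0,\dots,|f|_m,|f|_s\}.$$
Let $\mathcal C^\infty$ be the Fréchet space $C^\infty(\Theta;\mathfrak X)$, and let $\mathcal C^s$ be its completion under $\|\cdot\|_s$. This is $C^s(\Theta;\mathfrak X)$ for integer $s$, and the separable ("little") Hölder space otherwise.

**Definition 2.1.** *Let $\Sigma_n(f)=\{\sum_{i\le n}\beta_if(\theta_i):\beta_i\in\mathbb R,\ \theta_i\in\Theta\}$, and let $\mathrm{err}_n(x,f)=\mathrm{dist}(x,\Sigma_n(f))$. The* **width** *$\mathrm{wd}(f)$ is the least $n$ for which $\Sigma_n(f)$ is dense, and is $\infty$ if there is none. The family $f$ is* **consistent** *if $\bigcup_n\Sigma_n(f)$ is dense.*

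Consistency says that each non-zero deviation $\varepsilon\in\mathfrak X^*$ violates one of the moment conditions $\langle\varepsilon,f(\theta)\rangle=0$. Since $\mathrm{err}_n(x,\cdot)$ is upper semicontinuous, the sets of families considered below are Borel, and $\{\mathrm{wd}\le n\}$ is a $G_\delta$.

2.c. **Geometry.** The space $\mathfrak X$ is **superreflexive** if it has an equivalent uniformly convex norm. It has **type** $p\in[1,2]$ if, for some $T$ and all finite sequences, $E\|\sum\xi_ix_i\|\le T(\sum\|x_i\|^p)^{1/p}$, where the $\xi_i$ are independent random signs. Let $p(\mathfrak X)$ be the supremum of these $p$. **Nontrivial type** means $p(\mathfrak X)>1$. For $1<q<\infty$, $L^q[0,1]$ is superreflexive, has type $\min\{q,2\}$, and has no larger type.

Call a closed subspace of finite codimension **cofinite**. Passing to a cofinite subspace changes neither superreflexivity nor $p(\mathfrak X)$. Two classical theorems are needed.

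- (James 1972; Enflo 1972.) If $\mathfrak X$ is not superreflexive, then for each $L$ there are $x_1,\dots,x_L$ and $x_1^*,\dots,x_L^*$ in the unit balls of $\mathfrak X$ and $\mathfrak X^*$ with $x_j^*(x_i)=\frac12$ for $j\le i$ and $x_j^*(x_i)=0$ for $j>i$.
- (Maurey and Pisier 1976.) For $p=p(\mathfrak X)$, every $\ell_p^N$ embeds linearly in $\mathfrak X$ with distortion at most $2$.

A normed space is **crudely finitely representable** in $\mathfrak X$ if its finite dimensional subspaces embed linearly in $\mathfrak X$ with uniformly bounded distortion.

2.d. **Lists and gauges.** Fix $s<\infty$. Let $M_s$ be the space of finitely supported signed measures on $\Theta$. Write $\#\nu$ for the number of atoms of $\nu$, and $\nu(f)=\int f\,d\nu$. Thus $\Sigma_n(f)=\{\nu(f):\#\nu\le n\}$. Give $M_s$ the norm
$$\|\nu\|_*=\sup\{\nu(\phi):\phi\in C^\infty(\Theta;\mathbb R),\ \|\phi\|_s\le1\},$$
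so that $\|\nu(f)\|\le\|\nu\|_*\|f\|_s$. For $s=0$ this is the total variation norm.

Let $M(G)$ consist of the measures supported in $G$. Let $M^0$ consist of those annihilating the polynomials of degree less than $s$, with $M^0=M_0$ when $s=0$.

**Definition 2.2.** *A* **$\delta$-list** *is a finite set $U$ of unit vectors in $M^0$ such that $\min_{\nu\in U}\|J\nu\|\le\delta$ for every linear $J:M^0\to\mathfrak X$ with $\|J\|\le1$.*

**Lemma 2.1.** *If $\delta$-lists exist for all $\delta>0$, then consistency is prevalent in $\mathcal C^s$. If they can be made of measures with at most $n$ atoms, then $\{\mathrm{wd}\le n\}$ is prevalent.*

**Definition 2.3.** *A non-decreasing $w:\mathbb N\to[1,\infty)$ is a* **gauge** *if, for every finite $G\subset\Theta$ and every cofinite $Z\subset\mathfrak X$, there is a linear $J:M(G)\to Z$ with*
$$\|\nu\|_*/w(\#\nu)\le\|J\nu\|\le\|\nu\|_*\qquad(\nu\ne0).$$

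**Lemma 2.2.** *Let $w$ be a gauge, $x\in\mathfrak X$, and $K\subset\mathcal C^s$ compact. Put $\kappa=(m+3)^d$. There are $f\in\mathcal C^s$ and numbers $A_k\ge1$ such that, for all $g\in K$ and all $n$,*
$$\mathrm{err}_n(x,f+g)\ge\frac{\|x\|}{18\,\Omega(n)},\qquad\text{where }\ \Omega(n)=\sum_{k\ge1}2^{-k}\min\{w(\kappa n),A_k\}.\tag{1}$$

A list lets a random perturbation guess a combination on which an unknown $f$ nearly cancels. A gauge lets one build an $f$ that never cancels well enough to expose the perturbation.

## 3. The Generic Width of a Family

Particular families of bounded width are known. Maiorov and Pinkus (1999) and Guliyev and Ismailov (2016) obtain them by writing a dense sequence of targets into an activation function. Yarotsky (2021) gives elementary activations for which a deep network of fixed size is universal, and shows that the usual activations lack this property. Prevalence asks for more than a construction, because the planted targets must remain recoverable after an arbitrary family is added.

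3.a. **Overview for curves in Hilbert space.** Let $f$ be a $C^1$ curve in a Hilbert space, with $\|f'\|\le1$. Its slopes over the dyadic intervals form a bounded martingale. Some interval $[t,t+2h]$ in the first $L$ generations therefore satisfies
$$\|f(t)-2f(t+h)+f(t+2h)\|\le2h/\sqrt L.$$
On that interval, add a bump of height $\epsilon h$ in the direction $x$. If $\epsilon\sqrt L$ is large, the new second difference points almost exactly along $x$.

The right interval depends on $f$, but there are only finitely many candidates. Independent guesses can be made in many disjoint parts of $\Theta$ without increasing the norm of the perturbation, and with high probability one of them is right.

The existence of nearly affine pieces is a known feature of superreflexivity. It goes back to James (1972), and was developed by Bates, Johnson, Lindenstrauss, Preiss and Schechtman (1999).

3.b. **Generic width.**

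**Theorem 3.1.** *Let $s\in[0,\infty]$ and $d\ge1$.*

1. *If $s$ is a positive integer and $\mathfrak X$ is superreflexive, then $\{\mathrm{wd}\le s+2\}$ is prevalent in $\mathcal C^s$.*
2. *In every other case, $\{\mathrm{wd}=\infty\}$ is thick in $\mathcal C^s$.*
3. *For $s<\infty$ and every $\mathfrak X$, the set $\{\mathrm{wd}\le\lfloor s\rfloor+2\}$ is a thick, dense $G_\delta$, and $\{\mathrm{wd}\ge\lfloor s\rfloor+2\}$ contains a dense open set.*

By part 3, the number $s+2$ in part 1 cannot be lowered. For finite $s$ in part 2, finite width is neither prevalent nor shy. The main steps are the next two lemmas.

**Lemma 3.1.** *If $s$ is a positive integer and $\mathfrak X$ is superreflexive, then for every $\delta>0$ there is a $\delta$-list of measures with $s+2$ atoms.*

**Lemma 3.2.** *In every other case with $s<\infty$, there is a gauge.*

3.c. **Artificial neural networks.** Networks are a special class of families, so Theorem 3.1 does not apply to them directly, but its method does. Let $\Gamma=\{(a,b):a,b\ge0,\ a+b\le1\}$.

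**Theorem 3.2.** *Let $1\le m<\infty$. For a prevalent $\sigma\in C^m(\mathbb R)$, the functions*
$$t\mapsto\sum_{i=1}^{m+2}\beta_i\,\sigma(a_it+b_i),\qquad\beta_i\in\mathbb R,\ (a_i,b_i)\in\Gamma,$$
*are dense in $C[0,1]$.*

By Kolmogorov's superposition theorem, in the form of Yarotsky (2021, Corollary 1), such a $\sigma$ also gives a universal multilayer network of fixed size on a cube of any given dimension.

3.d. **Interpretational issues.** In Theorem 3.2 one may take $\sigma>0$ on $[0,1]$, because prevalent sets are dense. The units then form a compact set not containing $0$. These are the properties that Stinchcombe (2002, §4.c.3) checks in order to place networks in compactly generated cones. Such cones are nowhere dense, so the two properties do not suffice. His Theorem 4.1 on cones is unaffected, but applying it to networks requires a further hypothesis on the activation.

For testing in a Hilbert space, $\mathrm{wd}(f)\le n$ says that every deviation has almost all of its norm in the span of $n$ suitably chosen test functions. These are statements about population quantities. The constructions use large coefficients and nearly coincident parameters, and they give no finite sample guarantee.

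## 4. Rates of Approximation for Continuous Families

When $s=0$, bounded width is not prevalent, and it is natural to ask for a rate. In a space of type $p$, Maurey's sampling argument gives the rate $n^{1/p-1}$ for targets in the closed convex hull of a bounded family (Barron 1993; Donahue, Gurvits, Darken and Sontag 1997). With no assumption relating the target to the family, the same rate is the threshold for prevalence.

4.a. **The threshold.**

**Theorem 4.1.** *Fix a non-zero $x\in\mathfrak X$ and numbers $r_n>0$.*

1. *Let $\Theta$ be any infinite compact metric space. If $\mathfrak X$ has type $p>1$ and $n^{1-1/p}r_n\to\infty$, then $\{f:\mathrm{err}_n(x,f)=\mathcal O(r_n)\}$ is prevalent in $C(\Theta;\mathfrak X)$.*
2. *Let $\Theta=[0,1]^d$. If $p=p(\mathfrak X)>1$, then $\{f:n^{1-1/p}\,\mathrm{err}_n(x,f)\to\infty\}$ is thick in $\mathcal C^0$.*

*In particular, for $\mathfrak X=L^q[0,1]$, $1<q<\infty$, and $p=\min\{q,2\}$, the rate $\mathcal O(r_n)$ at $x$ is prevalent in $\mathcal C^0$ if and only if $n^{1-1/p}r_n\to\infty$.*

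4.b. **Interpretational issues.** Here the target is fixed before the family is drawn, and the exceptional set depends on the target. In Theorem 3.1, a single prevalent set of families serves all targets. Neither result depends on the number $d$ of parameters.

## 5. The Generic Consistency of Finitely Parametrized ICM Tests

Bierens (1990) and Stinchcombe and White (1998) give particular consistent families. Stinchcombe (2002, Theorem 6.2) proves that consistency is Baire large in $C(\Theta;\mathfrak X)$, and conjectures that it is prevalent. His statement allows any dense $G_\delta$ subspace $C'$ that is full in his sense. Such a subspace is the whole space, since the residual sets $C'$ and $f-C'$ intersect for every $f$.

5.a. **The criterion.**

**Theorem 5.1.** *For $s<\infty$, consistency is prevalent in $\mathcal C^s$ if and only if $M_s$ is not crudely finitely representable in $\mathfrak X$. When it is not prevalent, the inconsistent families are thick. In $\mathcal C^\infty$, the inconsistent families are thick for every $\mathfrak X$.*

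**Corollary 5.1.** *Let $s<\infty$.*

1. *If $\mathfrak X$ has nontrivial type, then consistency is prevalent in $\mathcal C^s$.*
2. *The converse holds if $s=0$, if $s$ is not an integer, or if $d=1$.*
3. *The converse fails if $s=1$ and $d\ge2$, since consistency is then prevalent for $\mathfrak X=L^1[0,1]$.*
4. *For any infinite compact metric space $\Theta$, consistency is prevalent in $C(\Theta;\mathfrak X)$ if and only if $\mathfrak X$ has nontrivial type.*

Part 4 proves the conjecture for the $L^p$ and Sobolev spaces, $1<p<\infty$. It disproves it for the $\ell_2$-sum of the spaces $\ell_1^N$. That space is separable and reflexive, so it meets the standing assumptions of Stinchcombe's §6.

5.b. **Interpretational issues.** Analytic families are a standard source of consistent tests, yet $\mathcal C^\infty$ is the one class considered here in which consistency fails to be prevalent even for $L^2$. The reason is that every compact set of $C^\infty$ perturbations is dominated, coefficient by coefficient, by a single $C^\infty$ family whose coefficients form a basic sequence. This does not cast doubt on any particular test. It shows that the consistency of such a test cannot be attributed to prevalence within its smoothness class.

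## 6. Concluding Remarks

**Regression:** A compact parameter set and a bound on the number of terms need not restrict what can be approximated. For almost every $C^1$ family in $L^2$, the three-term sums are already dense. Controlling such a sieve requires another restriction, such as a bound on the coefficients.

**Specification testing:** Generic consistency holds in the usual reflexive function spaces at every finite smoothness. When $s$ is a positive integer and $d\ge2$, the criterion in Theorem 5.1 is exact, but it has not been reduced here to a classical invariant such as type.

## 8. Proofs

Unless stated otherwise, $s<\infty$. The positive constants $c,C$ depend only on $s$, $d$ and their subscripts, and may change from line to line. Fix a smooth $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.

Two standard facts about scalar functions are used. First, a linear map bounded for $\|\cdot\|_m$ and $\|\cdot\|_{m+1}$ is bounded for $\|\cdot\|_s$, by $C$ times the larger bound (Lunardi 2018, Ch. 1). Second, smooth functions on $\Theta$ have a linear extension to $\mathbb R^d$ that is bounded for all of these norms (Stein 1970, Ch. VI). After a cutoff, this gives for each $\nu\in M_s$ a smooth $\phi_\nu$, supported in $(-1,2)^d$, with
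$$\nu(\phi_\nu)=\|\nu\|_*\quad\text{and}\quad\|\phi_\nu\|_s\le C\ \text{ on }\mathbb R^d.$$
Three constructions recur.

**Rescaling.** Call cubes $I=a+r\Theta$ *separated* if their enlargements $a+r[-1,2]^d$ are disjoint subsets of $\Theta$. Infinite separated sequences exist. Put
$$\nu_I(f)=r^{-s}\!\int f(a+r\theta)\,d\nu(\theta),\qquad\phi_I(\theta)=r^s\phi((\theta-a)/r),$$
so that $\nu_I(\phi_I)=\nu(\phi)$. For separated $I_l$ and smooth $\phi_l$ supported in $(-1,2)^d$, disjointness of the supports gives
$$\Big\|\sum_l(\phi_l)_{I_l}\,x_l\Big\|_s\le2\sup_l\|\phi_l\|_s\|x_l\|.\tag{2}$$
For $\nu\in M^0$, we have $\nu_I\in M^0$ and
$$c\|\nu\|_*\sum_l|\beta_l|\le\Big\|\sum_l\beta_l\nu_{I_l}\Big\|_*\le C\|\nu\|_*\sum_l|\beta_l|.\tag{3}$$
For the lower bound, test against $\sum_l\mathrm{sign}(\beta_l)(\phi_\nu)_{I_l}$. For the upper bound, the function $\psi(\theta)=r^{-s}\phi(a+r\theta)$ has $|\psi|_s\le|\phi|_s$. Subtracting its Taylor terms of degree less than $s$ leaves $\nu(\psi)$ unchanged and makes $\|\psi\|_s\le C|\phi|_s$. For $s=1$, this self-similarity appears in Naor and Schechtman (2007, §3.2).

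**Splines.** There are operators $Q_Nf=\sum_{z\in G_N}\omega_zf(z)$ with the following properties. Each $G_N\subset\Theta$ is finite, the scalar functions $\omega_z$ are $C^{m+1}$, and at most $\kappa$ of them are non-zero at any point. On $\mathcal C^s$, $\|Q_N\|\le C$ and $Q_Nf\to f$.

For $d=1$, let $B_k$ be the cardinal B-spline of degree $k$, supported on $[0,k+1]$. With $k=m+2$, take the Schoenberg-type operator
$$Q_Nf(t)=\sum_{i=0}^{N+k-1}f\Big(\frac i{N+k}\Big)B_k(Nt+k-i).$$
For $j\le m+1$, its $j$th derivative is
$$\sum_iN^j\Delta^jf\Big(\frac i{N+k}\Big)B_{k-j}(Nt+k-j-i),$$
where $\Delta$ is the forward difference with step $1/(N+k)$. This is $(N/(N+k))^j$ times an average of $f^{(j)}$ over points within $\mathcal O(1/N)$ of $t$. So the $Q_N$ are contractions converging strongly to the identity on $C^m$ and on $C^{m+1}$. For general $d$, take tensor products. Interpolation, applied to $x^*\circ f$ for $x^*\in\mathfrak X^*$, gives the bound on $\mathcal C^s$, and density gives the convergence.

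For such a $Q$, with grid $G$, put $Q^*\nu=\sum_z\nu(\omega_z)\delta_z$. Then
$$\nu(Qf)=(Q^*\nu)(f),\qquad\#Q^*\nu\le\kappa\,\#\nu,\qquad\|Q^*\nu\|_*\le C\|\nu\|_*.$$
If $J:M(G)\to\mathfrak X$ has norm at most $1$, then $h=\sum_z\omega_zJ\delta_z$ satisfies
$$\nu(h)=JQ^*\nu,\qquad\|h\|_s\le C.\tag{4}$$
To see the bound, let $\|x^*\|\le1$. By finite dimensional duality, $x^*\circ J$ is integration against a smooth $\phi$ with $\|\phi\|_s\le2$, and then $x^*\circ h=Q\phi$.

**Stacking.** This is Mazur's construction of basic sequences. For each finite dimensional $E\subset\mathfrak X$, choose a cofinite $Z(E)$ with $\|e\|\le2\|e+z\|$ for all $e\in E$ and $z\in Z(E)$. The common kernel of finitely many functionals that almost norm $E$ will do.

Let $E_1\subset E_2\subset\cdots$ be finite dimensional, and put $Z_k=\bigcap_{j\le k}Z(E_j)$. Suppose $y=\sum_ky_k$ converges, with $y_k\in Z_k\cap E_{k+1}$. For $e\in E_k$, both $e+\sum_{j<k}y_j$ and $e+\sum_{j\le k}y_j$ have norm at most $2\|e+y\|$. Hence
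$$\|y_k\|\le4\,\mathrm{dist}(y,E_k),\qquad\text{and}\qquad\|x\|\le2\|x-y\|\ \text{ for }x\in E_1.\tag{5}$$

Choosing the $E_k$ recursively has two consequences. Every cofinite $Z$ contains unit vectors $e_k$ with $|\beta_k|\le4\|\sum_j\beta_je_j\|$ for all summable $(\beta_j)$. Also, suppose each of finitely many finite rank maps $J_i$ can be chosen with range in any prescribed cofinite subspace. Then they can be *stacked* in $Z$, that is, chosen with ranges in $Z$ so that $\|J_i\nu\|\le4\|\sum_jJ_j\nu\|$ for all $i$ and $\nu$.

**Proof of Lemma 2.1:** Let $U_k$ be a $k^{-2}$-list, and let $(x_k)$ be dense in the unit sphere of $\mathfrak X$. Take separated cubes $I(k,l)$ for $k\ge1$ and $l\le k|U_k|$. Draw the $\nu(k,l)$ independently and uniformly from $U_k$, and set
$$g=\sum_k\frac{x_k}k\sum_l(\phi_{\nu(k,l)})_{I(k,l)}.$$
By (2), the series converges in $\mathcal C^s$ uniformly in the draws. So $g$ is a continuous function on a product of finite sets, and its law has compact support.

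Fix $f$. By (3), the map $\nu\mapsto\nu_I(f)$ has norm at most $C\|f\|_s$ on $M^0$. For each $(k,l)$, some $\nu\in U_k$ therefore satisfies $\|\nu_{I(k,l)}(f)\|\le C\|f\|_s/k^2$. The probability that all the draws at level $k$ miss is at most
$$(1-1/|U_k|)^{k|U_k|}\le e^{-k}.$$
By Borel-Cantelli, almost surely for every large $k$ there is an $l$ such that, with $\nu=\nu(k,l)$ and $I=I(k,l)$,
$$\|k\,\nu_I(f+g)-x_k\|=k\|\nu_I(f)\|\le C\|f\|_s/k.$$
The multiples of these vectors $\nu_I(f+g)$ are dense in $\mathfrak X$. Since $\#\nu_I=\#\nu$, both claims follow. ∎

**Proof of Lemma 2.2:** Scaling a family does not change $\Sigma_n$, so assume $\|g\|_s\le1/8$ on $K$.

*1. Decomposing $K$.* Put $K_1=K$. Suppose $K_k$ is compact and lies in the closed ball of radius $8^{-k}$. Choose a finite $L_k\subset K_k$ and a spline operator, relabeled $Q_k$ with grid $G_k$, so that each point of $K_k$ is within $8^{-k-1}$ of $Q_kL_k$. Let $K_{k+1}$ be the part of $K_k-Q_kL_k$ in the closed ball of radius $8^{-k-1}$.

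Each $g\in K$ is then a sum $\sum_kQ_kg_k$ with $g_k\in L_k$. Let $W_k$ be the span of $\{u(z):u\in L_k,\ z\in G_k\}$, and write $\nu_k=Q_k^*\nu$. Then
$$\nu(g)=\sum_k\nu_k(g_k),\qquad\nu_k(g_k)\in W_k,\qquad\|\nu_k(g_k)\|\le8^{-k}\|\nu_k\|_*.\tag{6}$$

*2. Choosing $f$.* Put $A_k=w(|G_k|)$, and take increasing integers $j(k)$ with $A_k2^{-j(k)}\le1/8$. Recursively, let $E_k$ be spanned by $x$, the $W_j$ with $j\le j(k)$, and the ranges of $J_1,\dots,J_{k-1}$. Let $J_k:M(G_k)\to Z_k$ be the map supplied by the gauge. Form $h_k$ from $Q_k$ and $J_k$ as in (4), and set $f=\sum_k2^{-k}h_k$.

*3. The estimate.* Let $g\in K$ and $\#\nu\le n$. Put
$$\rho=\|x-\nu(f+g)\|,\qquad S=\sum_k4^{-k}\|\nu_k\|_*<\infty,\qquad w_k=\min\{w(\kappa n),A_k\}.$$
We have $\nu(f)=\sum_ky_k$ with $y_k=2^{-k}J_k\nu_k\in Z_k\cap E_{k+1}$. By (6), $\mathrm{dist}(\nu(f),E_k)\le\rho+2^{-j(k)}S$. The gauge inequality and (5) give
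$$2^{-k}\|\nu_k\|_*\le w_k\|y_k\|\le4w_k\rho+4A_k2^{-j(k)}S\le4w_k\rho+S/2.$$
Multiplying by $2^{-k}$ and summing yields $S\le8\rho\,\Omega(n)$. Since $\Omega(n)\ge1$, (5) and (6) now give
$$\|x\|\le2\|x-\nu(f)\|\le2\rho+2S\le18\rho\,\Omega(n).\qquad∎$$

**Proof of Lemma 3.1:** Here $s=m\ge1$. Renorming changes $\delta$ only by a constant factor, so assume $\mathfrak X$ is uniformly convex. Identify $[0,1]$ with an edge of $\Theta$, and put
$$\mu_{t,h}=h^{-m}\sum_{j=0}^m(-1)^{m-j}\binom mj\delta_{t+jh},\qquad\nu_{t,h}=\mu_{t+h,h}-\mu_{t,h}.$$
Use the steps $h_i=2^{-i}/(m+1)$, and for each measure those $t\in h_i\mathbb Z$ that keep its support in $[0,1]$.

These measures lie in $M^0$, with $\|\mu_{t,h}\|_*\le1$ and $\#\nu_{t,h}=m+2$. Testing against $h^m\chi(2(\theta_1-t)/h)$ gives $\|\nu_{t,h}\|_*\ge c$. The identity $(z^2-1)^m=(z-1)^m(z+1)^m$ gives
$$\mu_{t,2h}=2^{-m}\sum_{j=0}^m\binom mj\mu_{t+jh,h}.\tag{7}$$

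Fix $\delta\in(0,1)$. Choose $\eta\in(0,1)$ so that two vectors in the unit ball that are at least $\delta$ apart have midpoint of norm at most $1-\eta$. Suppose $\|J\|\le1$ and $\|J\nu_{t,h_i}\|\ge\delta$ for all $t$ and all $i\le L$. Let $R_i=\max_t\|J\mu_{t,h_i}\|\le1$.

Apply $J$ to (7). The first two vectors on the right are at least $\delta$ apart, and each has weight at least $2^{-m}$. Hence $R_{i-1}\le(1-2^{1-m}\eta)R_i$ for $1\le i\le L$. But $\|J\nu_{0,h_0}\|\ge\delta$ gives $R_0\ge\delta/2$. This is impossible once $(1-2^{1-m}\eta)^L<\delta/2$. For such an $L$, the normalized $\nu_{t,h_i}$ with $i\le L$ form a $(\delta/c)$-list. ∎

**Proof of Lemma 3.2:** If $s=0$, take $J\nu=\sum_{z\in G}\nu(\{z\})e_z$ with stacked unit vectors $e_z\in Z$. This gives the gauge $w(n)=4n$.

Now let $s>0$, and let $\bar m$ be the largest integer less than $s$. Put $\psi_j(u)=u^j\chi(u)$. A *ridge* with direction $v\in\mathbb R^d$ is a function
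$$b(\theta)=r^s\psi_j\big(\langle v,\theta\rangle/r-z\big),\qquad r\in\{1,\tfrac12,\tfrac14,\dots\},\quad z\in\mathbb Z,\quad0\le j\le\bar m.$$
Each has $\|b\|_s\le C_v$. Let $p_v(\nu)$ be the supremum of $|\nu(b)|$ over these ridges.

Outline:

1. For each $n$, there is a finite set $V_n$ such that $\|\nu\|_*\le C_n\max_{v\in V_n}p_v(\nu)$ whenever $\#\nu\le n$.
2. For each $v$, finite $G$ and cofinite $Z$, there is a linear $J_v:M(G)\to Z$ with $\|J_v\|\le1$ and $p_v(\nu)\le C_v\|J_v\nu\|$.

Given these, stack the maps $2^{-n}|V_n|^{-1}J_v$ in $Z$, one for each $n\le|G|$ and $v\in V_n$. Their sum $J$ has norm at most $1$. If $\#\nu=n$, then
$$\|\nu\|_*\le4\cdot2^n|V_n|\,C_n\max_{v\in V_n}C_v\cdot\|J\nu\|.$$
The factor does not depend on $G$ or $Z$, so any non-decreasing majorant of it that is at least $1$ is a gauge.

Details:

*Step 1.* Let $V_n=\{1,\dots,n+\bar m+1\}^d$. No non-zero polynomial of degree at most $n+\bar m$ vanishes on $V_n$. Call $V\subset V_n$ *determining* if no non-zero polynomial of degree at most $\bar m$ vanishes on $V$.

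For determining $V$ and $j\le\bar m$, the powers $\langle v,\cdot\rangle^j$, $v\in V$, span the homogeneous polynomials of degree $j$. Indeed, if a functional $\Lambda$ annihilates them, then the polynomial $v\mapsto\Lambda(\langle v,\cdot\rangle^j)$ is zero, and so $\Lambda$ annihilates every monomial of degree $j$.

There is a $\gamma=\gamma_n>0$ such that, for all unit vectors $u_1,\dots,u_n$, the set
$$\{v\in V_n:|\langle v,u_l\rangle|>\gamma\text{ for all }l\}\tag{8}$$
is determining. This holds with $\gamma=0$, because if $P$ vanishes on that set, then $P\prod_l\langle\cdot,u_l\rangle$ vanishes on $V_n$. Each tuple therefore admits some $\gamma>0$. That value also works for nearby tuples, and compactness gives a uniform one.

Take distinct $a_1,\dots,a_n\in\Theta$ and a smooth $\phi$ with $\|\phi\|_s\le1$. We construct $F_0=0,F_1,\dots,F_n$ so that $\phi-F_i$ and its derivatives through order $\bar m$ vanish at $a_1,\dots,a_i$. Each $F_i$ will be a combination of ridges with directions in $V_n$, with absolute coefficients summing to at most $C_n$.

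Given $F_{i-1}$, let $\rho$ be the distance from $a_i$ to the nearest earlier point, with $\rho=1$ if $i=1$. Since $\|\phi-F_{i-1}\|_s\le C_n$, Taylor's theorem gives
$$|\partial^\alpha(\phi-F_{i-1})(a_i)|\le C_n\rho^{s-|\alpha|},\qquad|\alpha|\le\bar m.$$
Let $r$ be the largest power of $2$ not exceeding $\min\{1,\gamma\rho/3\}$. Then $\rho\le C_nr$. Let $V$ be the set (8) for the directions of the vectors $a_l-a_i$, $l<i$, padded with arbitrary unit vectors.

The Taylor polynomial of degree $\bar m$ of $\phi-F_{i-1}$ at $a_i$ can be written
$$r^s\sum_{v\in V}\sum_{j\le\bar m}\beta_{v,j}\big(\langle v,\theta-a_i\rangle/r\big)^j,\qquad|\beta_{v,j}|\le C_n.$$
The bound is uniform because $V_n$ has finitely many subsets. Let $z_v$ be an integer nearest to $\langle v,a_i\rangle/r$. Re-expand in powers of $t_v=\langle v,\theta\rangle/r-z_v$, which keeps the coefficients bounded, and replace each $t_v^j$ by $\psi_j(t_v)$.

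The result is a combination of ridges. It equals the Taylor polynomial near $a_i$, since $|t_v(a_i)|\le\frac12$. It vanishes near each earlier $a_l$, since $|t_v(a_l)|\ge\gamma\rho/r-\frac12>2$. Add it to $F_{i-1}$ to obtain $F_i$.

If $\nu$ is supported on $a_1,\dots,a_n$, then $\nu(\phi)=\nu(F_n)\le C_n\max_{v\in V_n}p_v(\nu)$. This proves Step 1.

*Step 2, for non-integer $s$.* The argument adapts the multiscale embedding of Assouad (1983). Enumerate the ridges with direction $v$ as $b_1,b_2,\dots$. At each scale $r$, a point lies in the supports of at most $5(m+1)$ of them.

For any finite sum $\sum\pm b_i$, the derivatives through order $m$ are therefore bounded by $C_v\sum_rr^{s-m}\le C_v$. The increments of its $m$th derivatives over a distance $t$ are bounded by
$$C_v\sum_rr^{s-m}\min\{1,t/r\}\le C_vt^{s-m},$$
because $0<s-m<1$. It follows that $\sum_i|\nu(b_i)|\le C_v\|\nu\|_*$. With stacked unit vectors $e_i\in Z$, take $J_v\nu=C_v^{-1}\sum_i\nu(b_i)e_i$.

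*Step 2, for $s=m\ge1$ and $\mathfrak X$ not superreflexive.* As in Bourgain (1986), the embedding uses James's vectors. Put $R=5+\max_\Theta|\langle v,\theta\rangle|$. For $|t|\le R$, define
$$P_\nu(t)=\frac1{(m-1)!}\int_{\{\langle v,\theta\rangle>t\}}(\langle v,\theta\rangle-t)^{m-1}d\nu(\theta),\qquad H_\nu(t)=\int_t^RP_\nu.$$
If $u$ is smooth and its derivatives of order less than $m$ vanish at $-R$, Taylor's formula gives
$$\int u(\langle v,\theta\rangle)\,d\nu(\theta)=\int_{-R}^Ru^{(m)}P_\nu.\tag{9}$$
Letting $u^{(m)}$ range over the smooth functions bounded by $1$ shows that $\|P_\nu\|_{L^1}\le C_v\|\nu\|_*$.

If a ridge is not identically zero on $\Theta$, its profile $u(t)=r^m\psi_j(t/r-z)$ is supported in $(-R,R)$. Moreover $\|u^{(m+1)}\|_{L^1}=\|\psi_j^{(m+1)}\|_{L^1}$. Integrating (9) by parts gives $p_v(\nu)\le C\sup|H_\nu|$.

The $H_\nu$ with $\nu\in M(G)$ form a finite dimensional space of continuous functions vanishing at $R$. So there is a partition $-R=t_1<\dots<t_{L+1}=R$ with $\sup|H_\nu|\le2\max_{j\le L}|H_\nu(t_j)|$ for all such $\nu$. Take James's vectors and functionals for $Z$, and put
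$$J\nu=\sum_{i\le L}x_i\int_{t_i}^{t_{i+1}}P_\nu.$$
Then $\|J\nu\|\le\|P_\nu\|_{L^1}\le C_v\|\nu\|_*$, and $x_j^*(J\nu)=\frac12H_\nu(t_j)$. Hence $p_v(\nu)\le C\|J\nu\|$, and $J_v=J/C_v$ is as required. ∎

**Proof of Theorem 3.1:** Part 1 follows from Lemmas 2.1 and 3.1. For finite $s$, part 2 follows from Lemmas 2.2 and 3.2, since the bound (1) is positive for every $n$ when $x\neq0$. For $s=\infty$, it follows from Theorem 5.1, whose proof does not use the present theorem.

For part 3, let $\nu$ be an $(m+1)$st difference along an edge of $\Theta$, scaled so that $\|\nu\|_*=1$. It has $m+2$ atoms and lies in $M^0$. For smooth $g$ and cubes $I$ of side $r$, $\|\nu_I(g)\|=\mathcal O(r^{m+1-s})$. By (3) and density, $\nu_I(g)\to0$ as $r\to0$, uniformly for $g$ in any compact $K\subset\mathcal C^s$.

Choose separated $I_k$ with $\sup_{g\in K}\|\nu_{I_k}(g)\|\le k^{-2}$. Let $(x_k)$ be dense in the unit sphere, let $\eta>0$, and put $f=\eta\sum_kk^{-1}(\phi_\nu)_{I_k}x_k$. For every $g\in K$,
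$$(k/\eta)\,\nu_{I_k}(f+g)-x_k\to0,$$
so $\mathrm{wd}(f+g)\le m+2$. This proves thickness. Since $\|f\|_s\le C\eta$, it also proves density.

For the lower bound, let $\phi$ be smooth and $a_0,\dots,a_m\in\Theta$. The Kergin polynomial
$$\theta\mapsto\sum_{i=0}^m\int_{\{t_j\ge0,\ t_1+\dots+t_i\le1\}}D^i\phi\Big(a_0+\sum_{j=1}^it_j(a_j-a_0)\Big)(\theta-a_0,\dots,\theta-a_{i-1})\,dt$$
agrees with $\phi$ at these points (Micchelli and Milman 1980). It has degree at most $m$, and its coefficients are at most $C\|\phi\|_m$. Therefore
$$\|\nu\|_*\le C\max_{|\alpha|\le m}|\nu(\theta^\alpha)|\qquad\text{if }\#\nu\le m+1.\tag{10}$$

Let $f_1$ take values in a finite dimensional subspace. Put $f_0=f_1+\sum_{|\alpha|\le m}\theta^\alpha u_\alpha$, where the $u_\alpha\in\mathfrak X$ are linearly independent modulo that subspace. Such $f_0$ are dense in $\mathcal C^s$. By (10), there is a $\lambda>0$ with $\|\nu(f_0)\|\ge\lambda\|\nu\|_*$ whenever $\#\nu\le m+1$.

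Let $E$ be the span of $f_0(\Theta)$. If $\|g\|_s<\lambda/3$, every $y\in\Sigma_{m+1}(f_0+g)$ satisfies $\mathrm{dist}(y,E)\le\|y\|/2$. By Riesz's lemma, this inequality defines a proper closed subset of $\mathfrak X$. So $\mathrm{wd}\ge m+2$ on a neighborhood of $f_0$. ∎

**Proof of Theorem 3.2:** The set in question is a $G_\delta$. Let $\mathcal P\subset C[0,1]$ be the polynomials of degree at most $m$. For $I=[b,b+a]$, put $\sigma^I(t)=a^{-m}\sigma(at+b)$. For an interval $H$ and an integer $q\ge2$, let $\mathcal I_q(H)$ consist of the intervals obtained by cutting $H$ into $q^i$ equal parts, $0\le i<q^2$. Their number $N_q$ does not depend on $H$.

*1. If $|\sigma^{(m)}|\le A$ on $H$, then $\mathrm{dist}(\sigma^I,\mathcal P)\le3A/q$ for some $I\in\mathcal I_q(H)$.* Give $H$ the uniform distribution, and let $u_i$ be the conditional expectation of $\sigma^{(m)}$ on the $i$th partition. By orthogonality, $\sum_i\|u_{i+1}-u_i\|_2^2\le A^2$. So for some $i<q^2$ and some $I$ in the $i$th partition, the mean of $|u_{i+1}-u_i|$ over $I$ is at most $A/q$.

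Let $\gamma$ be the value of $u_i$ on $I$. Splitting $[0,t]$ into whole cells of length $1/q$ and one partial cell gives
$$\Big|\int_0^t\big((\sigma^I)^{(m)}-\gamma\big)\Big|\le\frac Aq+\frac{2A}q,\qquad0\le t\le1.$$
Integrating $m-1$ more times proves the claim.

*2. The perturbation.* Take smooth $\phi_k$, supported in $(-1,2)$, whose restrictions are dense in $C[0,1]$. Put $\epsilon_k=1/(k(1+\|\phi_k\|_m))$, and choose integers $q_k\ge2k/\epsilon_k$. Take separated intervals $H(k,l)$ in $[0,1]$, for $l\le kN_{q_k}$. Draw the $I(k,l)$ independently and uniformly from $\mathcal I_{q_k}(H(k,l))$. Rescaling with $s=m$, set
$$g=\sum_{k,l}\epsilon_k(\phi_k)_{I(k,l)}.$$
By (2), $g$ has a compactly supported law in $C^m(\mathbb R)$.

Fix $\sigma$, and put $A=\max_{[0,1]}|\sigma^{(m)}|$ and $\tau=\sigma+g$. As in Lemma 2.1, almost surely for every large $k$ some $I=I(k,l)$ satisfies the conclusion of step 1. Since $g^I=\epsilon_k\phi_k$ on $[0,1]$,
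$$\mathrm{dist}(\phi_k-\epsilon_k^{-1}\tau^I,\mathcal P)\le3A/k.$$
Thus the sums of a multiple of one $\tau$-unit and an element of $\mathcal P$ are dense.

*3. The polynomial.* By step 2, the restriction of $\tau$ to $[0,1]$ is not in $\mathcal P$. So $\tau^{(m)}$ has no zeros on some open subinterval. By Rolle's theorem, each lower derivative has finitely many zeros there. Choose $b\in(0,1)$ with $\tau^{(j)}(b)\ne0$ for $0\le j\le m$. As $h\downarrow0$,
$$h^{-j}\sum_{i=0}^j(-1)^{j-i}\binom ji\tau(iht+b)\to\tau^{(j)}(b)\,t^j$$
uniformly on $[0,1]$. Every element of $\mathcal P$ is therefore a limit of combinations of the $m+1$ units $\tau(iht+b)$, $0\le i\le m$. ∎

**Proof of Theorem 4.1:** For part 1, $\Theta$ contains infinitely many disjoint non-empty open sets. For $n\ge1$ and $l,i\le n$, choose continuous $\phi_{nli}:\Theta\to[0,1]$, vanishing outside different ones of these sets, and points with $\phi_{nli}(\theta_{nli})=1$. Put $\epsilon_n=n^{1/p-1}/r_n$, so that $\epsilon_n\to0$. With independent random signs, let
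$$g=x\sum_n\epsilon_n\sum_{l,i\le n}\xi_{nli}\,\phi_{nli}.$$
The series converges uniformly in the signs, so the law of $g$ has compact support.

Fix $f$. By Markov's inequality, each $(n,l)$ satisfies
$$\Big\|\sum_i\xi_{nli}f(\theta_{nli})\Big\|\le2Tn^{1/p}\|f\|_0$$
with probability at least $\frac12$. These events are independent. Almost surely, for every large $n$ one of them occurs, and for that $l$,
$$\Big\|x-\frac1{n\epsilon_n}\sum_{i\le n}\xi_{nli}(f+g)(\theta_{nli})\Big\|\le2T\|f\|_0\,r_n.$$

For part 2, identify $M(G)$ with $\ell_1^{|G|}$. The Maurey-Pisier theorem, applied to $Z$, gives a $J$ with $\frac12\|\nu\|_p\le\|J\nu\|\le\|\nu\|_p$. By Hölder's inequality, $w(n)=2n^{1-1/p}$ is a gauge. Dominated convergence gives $\Omega(n)/n^{1-1/p}\to0$ in (1), which proves part 2.

Finally, if $n^{1-1/p}r_n$ has a bounded subsequence, no member of the thick set in part 2 achieves the rate $\mathcal O(r_n)$. ∎

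**Proof of Theorem 5.1:** Let $s<\infty$. There are two cases.

*Case 1: $M^0$ is not crudely finitely representable in $\mathfrak X$.* Then neither is $M_s$. For each $\delta>0$, there is a finite dimensional $F\subset M^0$ such that every contraction $J:F\to\mathfrak X$ has $\|J\nu\|\le\delta/2$ for some unit vector $\nu$. A finite $\delta/2$-net in the unit sphere of $F$ is a $\delta$-list. By Lemma 2.1, consistency is prevalent.

*Case 2: $M^0$ is crudely finitely representable in $\mathfrak X$, with distortion $D$.* We show that there is a constant gauge. Then $M_s$ is crudely finitely representable in $\mathfrak X$. Also, for $x\ne0$ the bound (1) stays away from $0$, so the inconsistent families are thick.

Let $F\subset M^0$ be finite dimensional, and let $Z$ be cofinite, of codimension $q$. Take $L>q\dim F$ separated cubes. Let $J_0$ embed the span of $\{\nu_{I_l}:\nu\in F,\ l\le L\}$ in $\mathfrak X$ with distortion at most $D$. The requirement
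$$J_0\Big(\sum_l\beta_l\nu_{I_l}\Big)\in Z\quad\text{for all }\nu\in F$$
consists of $q\dim F$ homogeneous linear equations in $\beta$. It has a solution with $\sum|\beta_l|=1$. By (3), this embeds $F$ in $Z$ with distortion at most $CD$.

Since $M^0$ is closed and has finite codimension in $M_s$, fix a bounded projection $\pi$ onto it. The kernel of $\pi$ is finite dimensional, so it embeds in every $Z$ with distortion depending only on its dimension. Given $G$, stack in $Z$ the maps $J_1\pi$ and $J_2(1-\pi)$, where $J_1$ and $J_2$ are contractive embeddings of this kind of $\pi M(G)$ and $\ker\pi$. Their sum embeds $M(G)$ in $Z$ with distortion bounded independently of $G$ and $Z$, as required.

*The case $s=\infty$.* List the tensor Chebyshev polynomials on $\Theta$ as $T_1,T_2,\dots$, in order of degree. For each $j$, the norms $\|T_k\|_j$ grow at most polynomially in $k$. Each $g\in\mathcal C^\infty$ has an expansion $\sum_kT_k\hat g_k$. For compact $K\subset\mathcal C^\infty$, integration by parts in the associated cosine series shows that $b_k=\sup_{g\in K}\|\hat g_k\|$ decays faster than every power of $k$.

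Fix $x\ne0$. Choose unit vectors $e_k\in Z_k$, where $E_k=\mathrm{span}\{x,e_1,\dots,e_{k-1}\}$. Then $f=\sum_k16k^2b_kT_ke_k$ belongs to $\mathcal C^\infty$. For any finitely supported $\nu$, (5) gives $16k^2b_k|\nu(T_k)|\le4\|x-\nu(f)\|$. Hence, for $g\in K$,
$$\|\nu(g)\|\le\sum_kb_k|\nu(T_k)|\le\tfrac12\|x-\nu(f)\|.$$
It follows that $\|x-\nu(f+g)\|\ge\frac12\|x-\nu(f)\|\ge\frac14\|x\|$. No member of $f+K$ is consistent. ∎

**Proof of Corollary 5.1:**

1. By (3), $M_s$ contains the spaces $\ell_1^N$ with bounded distortion. A space of type $p>1$ does not, by the definition of type. Apply Theorem 5.1.

2. Suppose $p(\mathfrak X)=1$. By the Maurey-Pisier theorem, every $L^1$ space is crudely finitely representable in $\mathfrak X$. So it suffices to embed $M_s$ isomorphically in an $L^1$ space.
   - For $s=0$, $M_0\subset\ell_1(\Theta)$.
   - For $d=1$ and $s=m\ge1$, Taylor's formula at $0$ shows that $\|\nu\|_*$ is equivalent to $\sum_{j<m}|\nu(\theta^j)|+\|P_\nu\|_{L^1[0,1]}$. Here $P_\nu$ is as in (9), with $v=1$.
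   - For non-integer $s$, take a sufficiently smooth, compactly supported wavelet basis $(\psi_\lambda)$ on $\mathbb R^d$. After normalization, the $C^s(\mathbb R^d)$ norm is equivalent to the supremum of the coefficients (Meyer 1992, Ch. 6). By extension and duality, $\|\nu\|_*$ is equivalent to $\sum_\lambda|\nu(\psi_\lambda)|$.

3. For $s=1$, Kantorovich duality shows that $\|\cdot\|_*$ is equivalent on $M^0$ to the transportation cost norm. Naor and Schechtman (2007, Theorem 1.1), building on work of Kislyakov, show that any embedding in $L^1$ of the probabilities on the planar grid $\{0,\dots,N\}^2$, under this metric, has distortion at least $c\sqrt{\log N}$. For $d\ge2$, the cube contains scaled copies of all these grids. So $M_1$ is not crudely finitely representable in $L^1[0,1]$, and Theorem 5.1 applies.

4. Suppose $\mathfrak X$ has type $p>1$. Apply Theorem 4.1(1) with a suitable $r_n\to0$, and intersect over a countable dense set of targets. This shows that consistency is prevalent.

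   Suppose instead that $p(\mathfrak X)=1$. With $\|\cdot\|_*$ the total variation norm, the Maurey-Pisier theorem gives the constant gauge $w=2$. In the proof of Lemma 2.2, replace the splines by partitions of unity subordinate to finer and finer finite covers of $\Theta$ by balls, with the centers as grid points. The resulting operators are contractions converging strongly to the identity, and (4) is immediate. The overlap bound $\kappa$ is not needed when $w$ is constant. The proof then gives $\mathrm{err}_n(x,f+g)\ge\|x\|/36$ for all $n$ and all $g\in K$, so the inconsistent families are thick. ∎
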